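# The maximal monotone operators for which the shrinking projection method always terminates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the shrinking projection method, with exact resolvents and parameters bounded away from zero, for consistent split common zero point problems with multiple output sets. The input space is uniformly convex and smooth, and the output spaces are reflexive, strictly convex and smooth. Call a maximal monotone operator *flat* at a zero $p$ if $\langle z-p,v\rangle=0$ for all points $(z,v)$ of its graph near $(p,0)$, and its zero set contains a neighborhood of $p$ in a closed affine subspace of finite codimension. We prove that the method terminates after finitely many steps if all the operators are flat at all their zeros. Conversely, any operator which is not flat at one of its zeros, combined with a single hyperplane constraint in a suitable input space, gives a problem on which the method does not terminate.

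**Key Words and Phrases:** Finite termination, maximal monotone operator, metric resolvent, shrinking projection method, weak sharp minimum.

**2020 Mathematics Subject Classification:** 47H05, 47J25, 49J53, 90C25.

## 1. Introduction

Let $E=E_0,E_1,\dots,E_N$ be real Banach spaces, let $A_i:E_i\rightrightarrows E_i^*$ be maximal monotone operators, and let $T_i:E\to E_i$ be bounded linear operators, with $T_0$ the identity. The split common zero point problem with multiple output sets asks for a point of
$$\Omega:=\bigcap_{i=0}^N T_i^{-1}(\mathrm{Zer}(A_i)).$$
For $N=1$, see [4, 14]. Reich and Tuyen [11] solved this problem by a cyclic version of the shrinking projection method of Takahashi, Takeuchi and Kubota [15]. Each step evaluates one resolvent, records a half-space containing $\Omega$, and projects the initial point $x_0$ onto the intersection of all the recorded half-spaces. The iterates converge strongly to $P_\Omega x_0$.

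In the experiment of [11, Section 5], this method reduces the error to about $10^{-25}$ in four steps. The explanation is simple: the constraints there are half-spaces, and every nontrivial cut reproduces one of them. It does, however, suggest a question. *For which maximal monotone operators does the method always reach $P_\Omega x_0$ after finitely many steps?*

The closest earlier result we know of is due to Pang [10, Theorem 3.5]. It concerns the simultaneous version of the method for closed and convex subsets of $\mathbb R^d$. Termination holds if the sets are locally cones at $P_\Omega x_0$ and $x_0-P_\Omega x_0$ is interior to the normal cone of $\Omega$ there. The latter restriction on $x_0$ cannot be omitted [10, Example 3.6].

For the proximal point algorithm, Rockafellar [13] proved termination when $0\in\operatorname{int}Ap$, and Ferris [7] proved it for convex functions with weak sharp minima. Finite convergence of other projection methods under Slater-type conditions is studied in [1, 2, 9]. All these results give sufficient conditions.

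We answer the question by a condition on the operator alone, called flatness, which is both sufficient (Theorem 3.4) and necessary (Theorem 3.5). The output spaces are assumed to be reflexive, strictly convex and smooth, and may be infinite dimensional. Sufficiency requires no constraint qualification and no restriction on $x_0$. Necessity means that an operator which violates the condition prevents termination for some input space, some transfer mapping and one hyperplane constraint.

Section 2 contains auxiliary lemmas and Section 3 the two theorems. In Section 4 we identify the flat subdifferentials and normal cone operators. Section 5 gives examples, including a flat operator which is not polyhedral and for which the proximal point algorithm need not terminate.

## 2. Preliminaries

Throughout, $Y$ is a reflexive, strictly convex and smooth real Banach space with closed unit ball $B$. Its normalized duality mapping $J:Y\to Y^*$ is a homogeneous bijection. We put $\|(z,v)\|=\|z\|+\|v\|$ on $Y\times Y^*$. The indicator function of a set $L$ is denoted by $i_L$.

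Let $A:Y\rightrightarrows Y^*$ be maximal monotone, with graph $Gr(A)$ and zero set $Z\ne\emptyset$. The graph is closed, and $Z$ is closed and convex. For $y\in Y$ and $\mu>0$, there is exactly one pair $(z,v)\in Gr(A)$ with $J(y-z)=\mu v$ (see [12]). We call it the *pair of $y$* and write it as $(z(y),v(y))$ when $\mu$ is understood. Thus $z(y)=Q^A_\mu y$ is the metric resolvent. Every $(z,v)\in Gr(A)$ is the pair of $z+\mu J^{-1}v$.

The *cut at $y$* is the set
$$H_\mu(y)=\{w\in Y:\ \langle w-z(y),v(y)\rangle\le0\}.$$
It contains $Z$ by monotonicity. We have $v(y)=0$ if and only if $y\in Z$, and the pair $(z,v)$ of $y$ satisfies
$$\|y-z\|=\mu\|v\|,\qquad \langle y-z,v\rangle=\mu\|v\|^2. \tag{2.1}$$
For $p\in Z$, define
$$\gamma_p(y):=\langle z-p,v\rangle=\langle y-p,v\rangle-\mu\|v\|^2\ge0. \tag{2.2}$$
It follows from (2.1) and (2.2) that
$$\|v\|\le\|y-p\|/\mu,\qquad \|z-p\|\le2\|y-p\|. \tag{2.3}$$

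The first two lemmas are standard (for the first, compare [3]). We include their short proofs.

**Lemma 2.1.** *Fix $\mu>0$ and $p\in Z$. If $y_k\to y$, then $v(y_k)\rightharpoonup v(y)$ and $\gamma_p(y_k)\to\gamma_p(y)$.*

*Proof.* Put $r_k=y_k-z(y_k)$ and $r=y-z(y)$. The sequence $\{r_k\}$ is bounded by (2.1) and (2.3). By monotonicity,
$$\langle r_k-r,Jr_k-Jr\rangle\le\langle y_k-y,Jr_k-Jr\rangle\to0.$$
The left-hand side is the sum of the three nonnegative numbers
$$(\|r_k\|-\|r\|)^2,\qquad \|r_k\|\|r\|-\langle r_k,Jr\rangle,\qquad \|r_k\|\|r\|-\langle r,Jr_k\rangle.$$
Hence $\|r_k\|\to\|r\|$ and $\langle r,Jr_k\rangle\to\|r\|^2$. By smoothness, every weak cluster point of $\{Jr_k\}$ equals $Jr$. Now use (2.2). □

**Lemma 2.2.** *Let $q\in Z$, $(z,v)\in Gr(A)$, $\langle z-q,v\rangle=0$ and $t\in[0,1]$. Then $((1-t)q+tz,\,tv)\in Gr(A)$. If $(z,v)$ is the pair of $y$, then this point is the pair of $(1-t)q+ty$.*

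*Proof.* For $(a,a^*)\in Gr(A)$, the function $t\mapsto\langle(1-t)q+tz-a,\,tv-a^*\rangle$ is affine, and it is nonnegative at $0$ and $1$. The first assertion follows from maximality, and the second from the homogeneity of $J$. □

**Lemma 2.3.** *Suppose that $0\in Z$ and that $\langle z,v\rangle=0$ for all $(z,v)\in Gr(A)$ near $(0,0)$. For every sufficiently small $\delta>0$, the set*
$$\Gamma=\{(z,v)\in Gr(A):\ \|(z,v)\|\le\delta\}$$
*has the following property: if $(z,v)\in\Gamma$, $s>0$ and $s\|(z,v)\|\le\delta$, then $(sz,sv)\in\Gamma$.*

*Proof.* Take $\mu=1$. By (2.3), $\gamma_0$ vanishes on $\delta B$ for small $\delta$. By Lemma 2.2, the mapping $y\mapsto(z(y),v(y))$ is therefore positively homogeneous on $\delta B$. The given point $(z,v)$ is the pair of $y=z+J^{-1}v$, and both $y$ and $sy$ belong to $\delta B$. So $(sz,sv)$ is the pair of $sy$. □

The last lemma will be used to construct an input space.

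**Lemma 2.4.** *Let $(X,|\cdot|)$ be a nonzero finite dimensional Euclidean space and put $e(\xi)=(1+|\xi|^2)^{1/2}$. Let $\psi:X\to\mathbb R$ be convex, Lipschitz and of class $C^1$, and let $R>0$. There are a constant $a$ and a uniformly convex and smooth norm on $X\times\mathbb R$ such that*
$$\|(\xi,1)\|=a+\psi(\xi)+e(\xi)\qquad\text{whenever }|\xi|\le R.$$

*Proof.* Let $\omega$ be the norm on $\mathbb R^2$ whose unit ball is the square $[-1,1]^2$ with its corners rounded by circular arcs of radius $1/2$. It is $C^1$ off the origin. On $\mathbb R^2_+$ it is nondecreasing in each variable, and it equals the larger variable whenever that variable is at least twice the other.

Let $\ell>0$ be a Lipschitz constant of $\psi$. Choose $a$ so that $a+\psi(\xi)>6\ell R$ for $|\xi|\le R$. For $t\ne0$, put
$$P(\xi,t)=|t|\max\{a+\psi(\xi/t),0\},\qquad \nu(\xi,t)=\omega\big(P(\xi,t),\,3\ell|\xi|\big),$$
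and let $\nu(\xi,0)=3\ell|\xi|$. The perspective function $P$ is convex on each of the half-spaces $t>0$ and $t<0$, and
$$P(\xi,t)\le(a+\psi(0))|t|+\ell|\xi|.$$

Near a nonzero point at which $t=0$ or $P=0$, we have $\nu=3\ell|\xi|$. Near a nonzero point at which $\xi=0$, we have $\nu=P>0$. Consequently, $\nu$ is $C^1$, positive and locally convex off the origin. It is also even and positively homogeneous. It is convex on every line which misses the origin, and hence everywhere by continuity.

Thus $\nu$ is a smooth norm, and $\nu(\xi,1)=a+\psi(\xi)$ for $|\xi|\le R$. Adding $(|\xi|^2+t^2)^{1/2}$ gives a smooth and strictly convex norm, which is uniformly convex because the dimension is finite. □

## 3. Main results

Let $E$ be uniformly convex and smooth, and let $E_1,\dots,E_N$ be reflexive, strictly convex and smooth. We assume that $\Omega\ne\emptyset$ and that
$$\inf_n\mu_n>0. \tag{C1}$$
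Let $\mathrm{Ind}:\{0,1,\dots\}\to\{0,\dots,N\}$ be an index control mapping, that is, a mapping which takes each value infinitely often and with bounded gaps. The following is [11, Algorithm 4].

**Algorithm 1.** Given $x_0\in E$, put $C_0=E$. For $n\ge0$, with $i=\mathrm{Ind}(n)$:

**Step 1.** Put $y_n=T_ix_n$.

**Step 2.** Put $z_n=Q^{A_i}_{\mu_n}y_n$.

**Step 3.** Put $C_{n+1}=\{x\in C_n:\ \langle T_ix-z_n,J_{E_i}(y_n-z_n)\rangle\le0\}$.

**Step 4.** Put $x_{n+1}=P_{C_{n+1}}x_0$, where $P$ denotes the metric projection.

Under the above assumptions, $x_n\to x^\dagger:=P_\Omega x_0$ strongly [11, Corollary 3.6]. We say that the algorithm *terminates* if $x_n=x^\dagger$ for all large $n$.

The inexact version [11, Algorithm 3] adds a slack $\mu_n\varepsilon_n$ in Step 3, and termination cannot be expected for it. Indeed, if all $\varepsilon_n>0$ and the exact resolvents are selected, then $x^\dagger$ is interior to every $C_n$, so that $x_n\ne x^\dagger$ unless $x_0\in\Omega$.

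Let $Y$, $A$ and $Z$ be as in Section 2. For $p\in Z$, let $\kappa(p)\in\{0,1,\dots,\infty\}$ be the least codimension of a closed subspace $V\subset Y$ such that $p+(V\cap\rho B)\subset Z$ for some $\rho>0$.

**Definition 3.1.** The operator $A$ is *flat at* $p\in Z$ if

(F1) $\langle z-p,v\rangle=0$ for all $(z,v)\in Gr(A)$ in some neighborhood of $(p,0)$;

(F2) $\kappa(p)<\infty$.

It is *flat* if it is flat at each of its zeros.

Condition (F2) is automatic when $\dim Y<\infty$. Neither condition changes under equivalent renorming.

### 3.1. Flatness implies termination

Condition (F1) says that the boundaries of the cuts made near $p$ pass through $p$. The main point is that, if this also holds at the neighboring zeros, then only boundedly many successive cuts can be made near $p$.

**Proposition 3.2.** *Let $\mu>0$ and $p\in Z$. Suppose that $A$ is flat at every zero in an open set $O\ni p$. Then there are a neighborhood $U$ of $p$ and an integer $M$ with the following property. If $y_1,\dots,y_k\in U\setminus Z$, $\mu_1,\dots,\mu_k\ge\mu$, and*
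$$y_n\in H_{\mu_m}(y_m)\qquad\text{whenever }m<n, \tag{3.1}$$
*then $k\le M$.*

*Proof.* Say that a closed affine subspace $W\subset Y$ of finite codimension *serves* $(z,v)$ with constant $\beta$ if
$$\langle w-z,v\rangle=0\quad\forall w\in W,\qquad \operatorname{dist}(z,W)\le\beta\|v\|.$$
The proof consists of two claims.

**Claim 1.** *For each $q\in Z\cap O$, there are a constant $\beta$ and a finite family $\mathcal W$ such that every point of $Gr(A)$ near $(q,0)$ is served with constant $\beta$ by a member of $\mathcal W$.*

We use induction on $\kappa(q)$. Assume the claim for all points of $Z\cap O$ with a smaller value of $\kappa$, and translate so that $q=0$. Let $V$ realize $\kappa(0)$, and write $Y=V\oplus X$ with $\dim X=\kappa(0)$. Take $\delta$ and $\Gamma$ as in Lemma 2.3, with $\delta$ so small that $\delta B\subset O$, $V\cap\delta B\subset Z$, and $\langle z,v\rangle=0$ on $\Gamma$. Let $K=\bigcup_{s>0}s\Gamma$. By Lemma 2.3, the points of $K$ of norm at most $\delta$ are exactly those of $\Gamma$.

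If $(z,v)\in\Gamma$ and $a\in V\cap\delta B$, then $0\le\langle z-a,v\rangle=-\langle a,v\rangle$. Hence $v$ belongs to the finite dimensional annihilator $V^\perp$. Moreover,
$$K+(V\times\{0\})\subset K. \tag{3.2}$$
To see this, let $(z,v)\in K$ and $a\in V$. Choose $s>0$ with $(sz,sv)\in\Gamma$ and $sa\in\delta B$. Since $\langle sz-sa,sv\rangle=0$, Lemma 2.2 shows that the midpoint of $(sz,sv)$ and $(sa,0)$ belongs to $\Gamma$. This proves (3.2).

Consider the set
$$\Sigma=\{(z,v)\in\Gamma:\ z\in X,\ \|(z,v)\|=\delta/2\}.$$
It is a compact subset of $X\times V^\perp$, and it is empty if $\kappa(0)=0$.

Let $(q',0)\in\Sigma$. By (3.2), $K$ contains $(sq'+a,0)$ for all $s>0$ and $a\in V$. So $Z$ contains a neighborhood of $q'$ in $V\oplus\mathbb Rq'$. Thus $q'\in Z\cap O$ and $\kappa(q')<\kappa(0)$, and the claim holds in an open neighborhood of $(q',0)$.

Finitely many such neighborhoods cover $\Sigma\cap(Y\times\{0\})$. On the remaining compact part of $\Sigma$, the number $\|v\|$ is bounded away from zero, so $V$ serves all these points with one constant. We obtain a finite family which serves all of $\Sigma$ with a single constant $\beta$.

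Replace each member $W$ of this family by the closed linear subspace $W'=V+\operatorname{span}W$, and add $V$ to the family. If $W$ serves $(z,v)\in\Sigma$, then $v$ vanishes on $W'$, because $\langle z,v\rangle=0$ and $v\in V^\perp$. Therefore $W'$ serves $(a+sz,sv)$ with constant $\beta$ for all $a\in V$ and $s>0$. By (3.2), every point of $\Gamma$ either has this form or lies in $V\times\{0\}$, in which case it is served by $V$. This proves the claim.

**Claim 2.** *The neighborhood $U$ and the bound $M$ exist.*

Take $\beta$ and $\mathcal W$ from Claim 1 with $q=p$. By (2.3), we can choose $U$ so that the pair of every point of $U$, for every parameter not smaller than $\mu$, is served by a member of $\mathcal W$.

Let $(z_n,v_n)$ be the pair of $y_n$ for the parameter $\mu_n$, and put $f_n=v_n/\|v_n\|$. Suppose that $m<n$ and that the same $W\in\mathcal W$ serves both $(z_m,v_m)$ and $(z_n,v_n)$. Put $w=P_Wz_n$. By (3.1) and (2.1),
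$$\langle y_n-w,f_m\rangle\le0,\qquad \langle y_n-w,f_n\rangle=\mu_n\|v_n\|,\qquad \|y_n-w\|\le(\mu_n+\beta)\|v_n\|.$$
Consequently,
$$\|f_n-f_m\|\ge\frac{\mu_n}{\mu_n+\beta}\ge\frac{\mu}{\mu+\beta}.$$
The unit functionals associated with $W$ lie in $(W-W)^\perp$, whose dimension is $\operatorname{codim}W$. A comparison of volumes gives
$$k\le\sum_{W\in\mathcal W}(3+2\beta/\mu)^{\operatorname{codim}W}.\qquad\square$$

A closed and convex set is *locally polyhedral* if, near each of its points, it coincides with an intersection of finitely many closed half-spaces.

**Corollary 3.3.** *The zero set of a flat operator is locally polyhedral.*

*Proof.* Given $p\in Z$, take $U$ from Proposition 3.2 with $\mu=1$. Choose a longest sequence $y_1,\dots,y_k$ in $U\setminus Z$, possibly empty, which satisfies (3.1) with all parameters equal to $1$. Since it cannot be extended, $U\cap Z=U\cap\bigcap_{m\le k}H_1(y_m)$. □

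**Theorem 3.4.** *Suppose that $\Omega\neq\emptyset$, that* (C1) *holds, and that each $A_i$ is flat at all its zeros in some neighborhood of $T_ix^\dagger$. Then Algorithm 1 terminates. In particular, if $A_0,\dots,A_N$ are flat, then it terminates for every $x_0$.*

*Proof.* Fix $i$ and apply Proposition 3.2 to $A_i$, with $p=T_ix^\dagger$ and $\mu=\inf_n\mu_n$. Since $x_n\to x^\dagger$, we have $T_ix_n\in U$ for all large $n$. If $m<n$ and $\mathrm{Ind}(m)=\mathrm{Ind}(n)=i$, then $x_n\in C_{m+1}$, which gives (3.1). Hence only finitely many steps with index $i$ have $y_n\notin\mathrm{Zer}(A_i)$.

This holds for each $i$, so $z_n=y_n$ and $C_{n+1}=C_n$ for all large $n$. The sequence $\{x_n\}$ is therefore eventually constant and equal to its limit $x^\dagger$. □

### 3.2. Termination implies flatness

If $L$ is a closed hyperplane, then $\partial i_L$ is flat. In the next theorem the failure of termination is therefore caused by $A$ alone.

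**Theorem 3.5.** *Let $Y$ be reflexive, strictly convex and smooth, let $A:Y\rightrightarrows Y^*$ be maximal monotone, and let $\mu>0$. Suppose that $A$ has a zero at which it is not flat. Then there are a uniformly convex and smooth space $E$, a closed hyperplane $L\subset E$ and a bounded linear operator $T_1:E\to Y$ such that, for*
$$N=1,\quad A_0=\partial i_L,\quad A_1=A,\quad x_0=0,\quad \mu_n=\mu,\quad \mathrm{Ind}(n)=n\bmod2,$$
*the set $\Omega$ is nonempty and Algorithm 1 does not terminate. The space $E$ is either finite dimensional or a separable Hilbert space.*

*Proof.* Assume that the algorithm terminates on every consistent problem of this form. We show, in six claims, that $A$ is flat. All pairs and cuts refer to the fixed parameter $\mu$.

**Claim 1.** *Let $X$ be a separable Hilbert space. Give $X\times\mathbb R$ its Hilbert norm or, if $\dim X<\infty$, any uniformly convex and smooth norm, and put $\varphi(\xi)=\|(\xi,1)\|$. Let $b\in Y$ and let $S:X\to Y$ be bounded and linear, with $(b+S(X))\cap Z\ne\emptyset$. Then there is no sequence $\{\xi_k\}_{k\ge1}$ such that, for every $k$, the point $\eta_k=b+S\xi_k$ is not in $Z$ and $\xi_k$ minimizes $\varphi$ on*
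$$D_k=\{\xi\in X:\ b+S\xi\in H_\mu(\eta_j)\text{ for }1\le j<k\}.$$

Suppose that such a sequence exists. Take $E=X\times\mathbb R$, $L=X\times\{1\}$ and $T_1(\xi,t)=tb+S\xi$. Then $\Omega\ne\emptyset$. The cut of $A_0$ at a point with last coordinate $t_0$ is $\{t\ge1\}$, $E$ or $\{t\le1\}$, according as $t_0<1$, $t_0=1$ or $t_0>1$.

Thus $C_1=\{t\ge1\}$ and $x_1\in L$. For $k\ge1$, either $x_{2k}\in L$ and $x_{2k+1}=x_{2k}$, or $C_{2k+1}\subset L$. So all the odd iterates lie in $L$. Since every cut of $A_0$ contains $L$, induction gives
$$C_{2k-1}\cap L=D_k\times\{1\},\qquad x_{2k-1}=(\xi_k,1).$$
None of these iterates belongs to $\Omega$, contrary to our assumption.

Call $u\in Y$ an *exit direction* at $p\in Z$ if $p+su\notin Z$ for all $s>0$.

**Claim 2.** *If $u$ is an exit direction at $p$, then there are $\sigma>0$ and $f\in Y^*$ with $\langle u,f\rangle>0$ such that, for $0<s\le\sigma$,*
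$$\gamma_p(p+su)=0,\qquad v(p+su)=sf,\qquad H_\mu(p+su)=\{w:\langle w-p,f\rangle\le0\}.$$

Write $\gamma=\gamma_p(p+su)$ and $v=v(p+su)\ne0$. By (2.2),
$$s\langle u,v\rangle=\gamma+\mu\|v\|^2>0.$$
Therefore $p+s'u\in H_\mu(p+su)$ if and only if
$$s'\le\tau(s):=\frac{s\gamma}{\gamma+\mu\|v\|^2}.$$

Suppose that $\gamma>0$ for every $s>0$. Then $0<\tau(s)<s$. Put $s_1=1$ and $s_{k+1}=\tau(s_k)$. The data $X=\mathbb R$, $b=p+u$, $S\xi=-\xi u$ and $\xi_k=1-s_k$, with the Hilbert norm, contradict Claim 1. Hence $\gamma_p(p+\sigma u)=0$ for some $\sigma>0$, and the claim follows from Lemma 2.2.

**Claim 3.** *Condition* (F2) *holds at every $p\in Z$.*

Suppose that $\kappa(p)=\infty$. Then every closed subspace $V$ of finite codimension contains an exit direction at $p$. Otherwise $(Z-p)\cap V$ would be closed, convex and absorbing in $V$, and hence a neighborhood of $0$ in $V$ by Baire's theorem.

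Using Claim 2, we can thus choose inductively unit exit directions $u_k$, numbers $\sigma_k>0$ and functionals $f_k$ such that
$$\langle u_k,f_k\rangle=1,\qquad \langle u_k,f_j\rangle=0\quad(j<k),$$
and the cut at $p+su_k$ is $\{w:\langle w-p,f_k\rangle\le0\}$ for $0<s\le\sigma_k$.

We construct a run with mutually orthogonal steps, as in Craig's method for linear equations [6]. Let $0<\delta_k\le\sigma_k^{2/3}$ and $\delta_{k+1}\le\delta_k/2$; these numbers will be specified below. Take $X=\ell_2$ with its standard basis $\{e_k\}$, and put
$$\eta_k=p+\delta_k^{3/2}u_k,\qquad b=\eta_1,\qquad Se_k=\frac{\eta_{k+1}-\eta_k}{\delta_k},\qquad \xi_k=\sum_{j<k}\delta_je_j.$$
The operator $S$ is bounded because $\sum_k\|Se_k\|^2\le4\sum_k\delta_k<\infty$. Moreover, $b+S\xi_k=\eta_k\notin Z$ and $b+S(\lim_k\xi_k)=p$.

Use the Hilbert norm on $X\times\mathbb R$. The point $\xi_1=0$ minimizes $\varphi$ on $X$. The point $\xi_{n+1}$ satisfies all $n$ constraints defining $D_{n+1}$ with equality. It therefore minimizes $\varphi$ on $D_{n+1}$ provided that
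$$\xi_{n+1}=-\sum_{j=1}^n\alpha_j^nS^*f_j\qquad\text{with all }\alpha_j^n\ge0.$$
The coordinates with index greater than $n$ vanish on both sides. After multiplying the $k$-th coordinate by $\delta_k$ and summing, the remaining equations become the triangular system
$$\sum_{j=k}^n\langle u_k,f_j\rangle\,\alpha_j^n=\delta_k^{-3/2}\sum_{j=k}^n\delta_j^2,\qquad k=1,\dots,n.$$

Its last equation gives $\alpha_n^n=\delta_n^{1/2}>0$. If $\delta_1,\dots,\delta_{n-1}$ are fixed and $\delta_n\to0$, then $\alpha_j^n\to\alpha_j^{n-1}$ for each $j<n$. We may therefore choose the $\delta_n$ successively so small that all the $\alpha_j^n$ are positive. This contradicts Claim 1 and proves Claim 3.

It remains to prove (F1). Suppose that it fails at some zero, and choose such a zero $p$ with $\kappa(p)$ minimal. Since $b$ is arbitrary in Claim 1, we may translate $A$ and assume that $p=0$. Write $\gamma=\gamma_0$. Let $Y=V\oplus X$, where $V$ is closed, $V\cap\rho B\subset Z$ and $\dim X=\kappa(0)<\infty$.

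**Claim 4.** *There are unit vectors $u_k\in X$ which converge to an exit direction $u$ at $0$, and positive numbers $r_k\to0$, such that*
$$\gamma(su_k)>0\qquad\text{for all }s\ge2r_k. \tag{3.3}$$

The failure of (F1) provides points $y_k\to0$ with $\gamma(y_k)>0$. They are not in $Z$, and hence not in $V$ for large $k$. Write $y_k=a_k+r_ku_k$, where $a_k\in V$, $r_k>0$, $u_k\in X$ and $\|u_k\|=1$. Then $a_k\to0$ and $r_k\to0$. Passing to a subsequence, we may assume that $\|a_k\|\le\rho/2$ and $u_k\to u$.

Suppose that $\gamma(su_k)=0$ for some $s\ge2r_k$, and let $(z,v)$ be the pair of $su_k$. Since $\langle z,v\rangle=0$ and $V\cap\rho B\subset Z$, monotonicity gives $v\in V^\perp$. Put $t=r_k/s\le1/2$ and $q=a_k/(1-t)\in V\cap\rho B$. Then
$$y_k=(1-t)q+t(su_k),\qquad \langle z-q,v\rangle=0.$$
Lemma 2.2 yields $\gamma(y_k)=\langle(1-t)q+tz,tv\rangle=0$. This contradiction proves (3.3).

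Next, suppose that $2su\in Z$ for some $s>0$, and put $q=su$. By convexity, $Z$ contains a neighborhood of $q$ in $V\oplus\mathbb Ru$. Hence $\kappa(q)<\kappa(0)$, and (F1) holds at $q$. By (2.3), the pair $(z,v)$ of $su_k$ satisfies $\langle z-q,v\rangle=0$ for large $k$. As $2q\in Z$, we obtain
$$\gamma(su_k)=\langle z,v\rangle=-\langle z-2q,v\rangle\le0,$$
which contradicts (3.3). Thus $u$ is an exit direction, and Claim 4 is proved.

For $y\in X$ with $\langle u,v(y)\rangle>0$, put
$$f(y)=\frac{v(y)|_X}{\langle u,v(y)\rangle}\in X^*,\qquad c(y)=\frac{\gamma(y)}{\langle u,v(y)\rangle}.$$
Then $\langle u,f(y)\rangle=1$ and
$$H_\mu(y)\cap X=\{\xi\in X:\ \langle\xi,f(y)\rangle\le c(y)\}.$$
By Claim 2, there are $\sigma>0$ and $f_*\in X^*$ such that $f(su)=f_*$ and $c(su)=0$ for $0<s\le\sigma$. By Lemma 2.1, $f$ and $c$ are defined and continuous near each of these points.

**Claim 5.** *Let $0<\theta<1$, $f_0=f_*$ and $c_0=\min\{\sigma,\theta\}$. There are points $\xi_n\in X$, $n\ge1$, such that $f_n=f(\xi_n)$ and $c_n=c(\xi_n)$ satisfy*
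$$\langle\xi_n,f_{n-1}\rangle=c_{n-1},\qquad \Big\|\frac{\xi_n}{c_{n-1}}-u\Big\|\le\theta,\qquad 0<c_n\le\frac{c_{n-1}}4,\qquad \|f_n-f_*\|\le\theta4^{-n}. \tag{3.4}$$

Suppose that $f_{n-1}$ and $c_{n-1}\in(0,\sigma]$ are given. The points $c_{n-1}u_k/\langle u_k,f_{n-1}\rangle$ are defined for large $k$, satisfy the first condition, and converge to $c_{n-1}u$. Along them, $f$ tends to $f_*$ and $c$ tends to $0$. By (3.3), $c$ is positive at these points for large $k$. Any one of them with $k$ sufficiently large can be taken as $\xi_n$.

**Claim 6.** *For small $\theta$ and a suitable norm on $X\times\mathbb R$, the sequence $\{\xi_n\}$ contradicts Claim 1.*

Take $b=0$ and let $S:X\to Y$ be the inclusion. We have $0\in Z$, and $\xi_n\notin Z$ because $c_n>0$. Below, the constants in $O(\cdot)$ do not depend on the indices or on $\theta$.

By (3.4), $\langle\xi_n,f_j\rangle=c_{n-1}(1+O(\theta))$. For small $\theta$ this is at most $c_j$ whenever $j\le n-2$, while it equals $c_j$ for $j=n-1$. Hence $\xi_n\in D_n$, and the last constraint of $D_n$ is active when $n\ge2$.

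Fix a Euclidean norm on $X$ and let $e$ be as in Lemma 2.4. Define
$$h_n=(1-2^{-n})f_n+\nabla e(\xi_{n+1})\quad(n\ge0),\qquad g_n=h_n-h_{n-1}\quad(n\ge1).$$
Since $\|\nabla e(\xi_{n+1})\|=O(c_n)=O(\theta4^{-n})$, we have
$$h_n=(1-2^{-n})f_*+O(\theta4^{-n}),\qquad g_n=2^{-n}(f_*+O(\theta)).$$
It follows that $\langle\xi_k,g_n\rangle=2^{-n}c_{k-1}(1+O(\theta))$. Fix $\theta$ so small that the last factor always lies in $[3/4,5/4]$. With $d_n=2^{-n}c_{n-1}$, we get
$$\langle\xi_k,g_n\rangle\ge\tfrac34d_n\quad(k\le n),\qquad \langle\xi_k,g_n\rangle\le\tfrac5{16}d_n\quad(k>n).$$

Choose a convex $C^1$ function $\chi_n:\mathbb R\to\mathbb R$ which vanishes on $(-\infty,\frac5{16}d_n]$ and has derivative $1$ on $[\frac34d_n,\infty)$. Put
$$\psi(\xi)=-\langle\xi,f_*\rangle+\sum_{n\ge1}\chi_n(\langle\xi,g_n\rangle).$$
Since $0\le\chi_n'\le1$ and $\sum_n\|g_n\|<\infty$, the function $\psi$ is convex, Lipschitz and $C^1$. Moreover,
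$$\nabla\psi(\xi_k)=-f_*+\sum_{n\ge k}g_n=-h_{k-1}.$$

Apply Lemma 2.4 with $R>\sup_k|\xi_k|$. For the resulting norm, the convex function $\varphi(\xi)=\|(\xi,1)\|$ satisfies
$$\nabla\varphi(\xi_k)=-h_{k-1}+\nabla e(\xi_k)=-(1-2^{1-k})f_{k-1}.$$
Thus $\xi_1$ minimizes $\varphi$ on $X$. For $k\ge2$, the point $\xi_k\in D_k$ minimizes $\varphi$ on the half-space $\{\xi:\langle\xi,f_{k-1}\rangle\le c_{k-1}\}$, which contains $D_k$. This contradicts Claim 1.

Hence (F1) also holds at every zero, and $A$ is flat. □

Combining Theorems 3.4 and 3.5, we obtain the announced characterization.

**Corollary 3.6.** *Let $A$ be a maximal monotone operator with a zero on a reflexive, strictly convex and smooth space. Under the standing assumptions of this section, the following statements are equivalent:*

i) *$A$ is flat.*

ii) *Algorithm 1 terminates on every problem in which each $A_i$ is either $A$ or a flat operator.*

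iii) *Algorithm 1 terminates on every problem with $N=1$, $A_1=A$ and $A_0=\partial i_L$, where $L$ is a closed hyperplane in an arbitrary uniformly convex and smooth input space.*

**Remark 3.7.** A non-Hilbert input norm is used only in Claim 6. We have not determined whether Hilbert input spaces would suffice in iii).

## 4. Applications

### 4.1. Split minimum point problem

For $A_i=\partial f_i$, Algorithm 1 looks for a point whose images minimize the functions $f_i$. In this case flatness splits into a condition on the shape of the solution set and a local form of the weak sharp minimum property of [5, 7].

**Theorem 4.1.** *Let $f:Y\to(-\infty,\infty]$ be proper, lower semicontinuous and convex, with $Z=\arg\min f\ne\emptyset$. Then $\partial f$ satisfies the equivalent conditions of Corollary 3.6 if and only if*

a) *$Z$ is locally polyhedral, and*

b) *for each $p\in Z$ there is $\alpha>0$ such that $f(y)\ge\min f+\alpha\operatorname{dist}(y,Z)$ for all $y$ near $p$.*

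*Proof.* Suppose that $\partial f$ is flat. Corollary 3.3 gives a). To prove b), translate $p$ to $0$ and take $\delta$ from Lemma 2.3. Let $y\notin Z$ be close to $0$, and let $(z,v)$ be its pair for $\mu=1$. Then $v\ne0$, $\|v\|\le\delta$ and $\langle z,v\rangle=0$.

The subgradient inequality gives $f(0)\ge f(z)$. Hence $z\in Z$ and $v\in\partial f(0)$. By Lemma 2.3, $\delta v/\|v\|\in\partial f(0)$. Therefore
$$f(y)-f(0)\ge\frac{\delta\langle y,v\rangle}{\|v\|}=\delta\|y-z\|\ge\delta\operatorname{dist}(y,Z).$$

Conversely, assume a) and b), and fix $p\in Z$. The common kernel of the finitely many functionals which describe $Z$ near $p$ shows that (F2) holds. Let $v\in\partial f(z)$, with $z$ near $p$ and $\|v\|<\alpha$. Then
$$\alpha\|z-P_Zz\|\le f(z)-f(P_Zz)\le\|v\|\,\|z-P_Zz\|,$$
so that $z\in Z$. Near $p$, the set $Z$ coincides with a cone with vertex $p$. Hence $2z-p\in Z$ if $z$ is close enough to $p$. Monotonicity, applied to the zeros $p$ and $2z-p$, gives $\langle z-p,v\rangle=0$. □

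### 4.2. Split feasibility problem

Condition b) always holds for an indicator function. We therefore have the following consequence.

**Corollary 4.2.** *For a nonempty, closed and convex set $D\subset Y$, the operator $\partial i_D$ satisfies the equivalent conditions of Corollary 3.6 if and only if $D$ is locally polyhedral.*

In finite dimensions, the equivalence of flatness and local polyhedrality is close to Klee's characterization of boundedly polyhedral sets by the cones they generate at their points [8].

Corollary 4.2 is consistent with Pang's theorem, which allows nonpolyhedral cones but restricts $x_0$. For example, the normal cone operator of a circular cone in $\mathbb R^3$ is flat at the vertex, but not at the other boundary points.

## 5. Examples

**Example 5.1.** A bounded linear monotone operator $A$ is flat if and only if it is skew and has finite rank. Indeed, (F1) means that $\langle z,Az\rangle=0$ for all $z$, and (F2) means that $\ker A$ has finite codimension. Thus rotation by a right angle in the plane is flat, whereas the identity is not.

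**Example 5.2.** Let $A=\partial f+S$ on $\mathbb R^d$, where $f$ is a proper polyhedral convex function and $S$ is skew. This class contains the saddle operators of linear programs and matrix games. Such an operator is flat at each of its zeros.

To see this, note that $\partial f$ takes finitely many values. Its graph is therefore a finite union of closed products $F\times G$, where $G$ is a nonempty value and $F=\{z:G\subset\partial f(z)\}$. On each product, monotonicity gives both signs of $\langle z-z',w-w'\rangle$, so this number vanishes.

Let $p$ be a zero. If $(z,v)\in Gr(A)$ is close enough to $(p,0)$, then $(z,v-Sz)$ and $(p,-Sp)$ lie in a common product. Hence
$$\langle z-p,v\rangle=\langle z-p,S(z-p)\rangle=0.$$

**Example 5.3.** In Euclidean $\mathbb R^3$, let
$$K=\Big\{x:\ x_3\ge\sqrt{x_1^2+x_2^2}\Big\},\qquad Sx=(-x_2,x_1,0),\qquad A=\partial i_K+S.$$
A zero $x$ must satisfy $x\in K$ and $Sx\in K$, which forces $Sx=0$. So $Z$ is the nonnegative $x_3$-axis.

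We have $\langle z,v\rangle=0$ on the whole graph, so $A$ is flat at the origin. Near every other zero, $A$ coincides with $S$. Hence $A$ is flat, although its graph is not a finite union of polyhedra.

The proximal point algorithm, started at an interior point of $K$ off the axis, never reaches $Z$. Each of its steps fixes $x_3$ and multiplies the distance to the axis by $(1+\mu_n^2)^{-1/2}$. In contrast, by Theorem 3.4, Algorithm 1 with the same resolvents terminates under (C1) on every consistent problem which combines $A$ with other flat operators.
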